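\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}^{(2)}}
\newcommand{\BV}{\mathrm{BV}^{(2)}(\R)}
\newcommand{\Dop}{\mathrm{D}}

\title{A golden-ratio law for the knots of optimal spline activations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many knot configurations an optimal activation function can go through when the strength of its second-order total-variation regularization is varied. For a neuron trained by least squares on $M$ samples, which is also the problem of $\ell_1$ trend filtering with arbitrary inputs, the worst-case number is $\varphi^{M+o(M)}$, where $\varphi$ is the golden ratio. This replaces the bound of order $3^M$ from the theory of the lasso. Our estimate is tight, up to a quasi-polynomial factor, at every level of sparsity. The upper bound rests on a rigidity property: $n$ given knots can carry only $n^{O(\log n)}$ sign patterns along the entire regularization path. The matching example is an explicit data set for which every set of nonadjacent interior samples that contains the first one is the knot set of the unique solution for some regularization parameter. We also show that the number of knots can follow any prescribed sequence of values as this parameter decreases.
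\end{abstract}

\section{Introduction}

The representer theorem of \citet{Unser2019} states that, if the activations of a neural network are trained on $M$ samples under a second-order total-variation penalty, then an optimum, when it exists, is achieved with linear splines that have at most $(M-2)$ knots each. The simplest instance is a single neuron with a scalar input and a quadratic loss. Given $x_1<\dots<x_M$ and $y\in\R^M$, one solves
\begin{equation}\label{Eq:problem}
\min_{\sigma\in\BV}\left(\frac12\sum_{m=1}^M\big(y_m-\sigma(x_m)\big)^2+\lambda\,\TV(\sigma)\right),
\end{equation}
where $\lambda>0$, $\TV(\sigma)$ is the total mass of the measure $|\Dop^2\sigma|$, and $\BV$ is the space of functions for which this mass is finite.

The theorem leaves the number and the positions of the knots unspecified. In the accompanying discussion, \citet[Section 3.1]{Unser2019} proposes to control their number through $\lambda$, with more knots appearing as $\lambda$ decreases. One may therefore hope for a stronger theorem, which would confine the knots of a given data set to a short list of configurations, ordered by complexity and indexed by $\lambda$. This paper determines how short such a list can be in the worst case. Two lines of earlier work bear on the question.

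\subsection{Adaptive splines}
Problem \eqref{Eq:problem} defines the locally adaptive regression splines of degree one of \citet{Mammen1997}. Its fitted values are those of $\ell_1$ trend filtering \citep{Kim2009,Tibshirani2014}. It is also equivalent to the training of a wide, shallow, univariate ReLU network with a skip connection and weight decay \citep{Savarese2019,Parhi2020}.

For a fixed $\lambda$, the problem is well understood: \citet{Debarre2022} describe all its solutions and identify the sparsest ones. They also point out that the bound $(M-2)$ ignores the effect of $\lambda$, and they describe the decrease of the number of knots with $\lambda$ as an overall trend. That the decrease need not be monotone was already remarked by \citet{Kim2009}.

\subsection{Regularization paths}
The fitted values depend on $\lambda$ in a piecewise-linear fashion, and several algorithms compute this path one segment at a time \citep{Rosset2007,Tibshirani2011,Li2026}. The worst-case number of segments is known at two extremes.

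For the first-order total variation, it is $O(M)$ \citep{Friedman2007}. It becomes $\Theta(M^2)$ when the terms of the penalty have arbitrary weights \citep{Bento2018}. For a general lasso with $p$ variables, it is exactly $(3^p+1)/2$ \citep{Mairal2012}; see \citet{Gartner2012} for an exponential lower bound for support-vector machines.

Problem \eqref{Eq:problem} reduces to a lasso with $p=M-2$, so that its path has at most $(3^{M-2}+1)/2$ segments. We are not aware of an upper bound with a smaller base, nor of a determination of the true one.

\subsection{Road map}
Our main result (Theorem \ref{Theo:main}) is that the true base is $\varphi=(1+\sqrt5)/2$. Each interior sample can carry a convex knot, a concave knot, or no knot, which accounts for the base $3$. Two adjacent knots split the problem into independent parts, which brings the base down to $2$. The signs of the knots then turn out to be almost determined by their positions. What remains is the number of sets of nonadjacent samples, which is a Fibonacci number. Finally, we construct data for which this number is attained up to a constant factor.

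Section \ref{Sec:main} states the supporting results and proves the theorem. Section \ref{Sec:discussion} draws the consequences for the control of the number of knots. The remaining proofs are in the appendices.

\section{From knot patterns to Fibonacci numbers}\label{Sec:main}

\subsection{Choice of complexity measure}
We refer to the indices $1,\dots,M$ as \emph{sites} and write $[p,q]$ for the set of sites $m$ with $p\le m\le q$. Let $h_m=x_{m+1}-x_m$. The slopes of a vector $v\in\R^M$ and their jumps are
\[
(\nabla v)_m=\frac{v_{m+1}-v_m}{h_m}\quad(1\le m<M),\qquad
(\Delta v)_m=(\nabla v)_m-(\nabla v)_{m-1}\quad(1\le m\le M),
\]
with $(\nabla v)_0=(\nabla v)_M=0$. Since $\langle \Delta v,w\rangle=-\sum_{m=1}^{M-1}h_m(\nabla v)_m(\nabla w)_m$, the matrix $\Delta$ is symmetric and its null space consists of the constant vectors.

Problem \eqref{Eq:problem} may have many solutions, but they all share the same vector $f=f(\lambda)$ of fitted values (Lemma \ref{Lem:KKT}). One of them is the spline that connects the points $(x_m,f_m)$. Its ReLU coefficients are $(\Delta f)_2,\dots,(\Delta f)_{M-1}$.

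\begin{definition}[Knot pattern]
The knot pattern at $\lambda$ is the vector $s(\lambda)$ with entries $s_m=\mathrm{sign}\,(\Delta f)_m\in\{-1,0,1\}$ for $m\in[2,M-1]$. Consider the values of $\lambda$ for which some solution of \eqref{Eq:problem} is a linear spline with at most $K$ knots. We denote by $P(M,K)$ the maximum, over all data sets of size $M$, of the number of distinct patterns at these values. The maximal total number of patterns is $P(M)=P(M,M-2)$.
\end{definition}

We call a set of sites \emph{separated} if it contains no two consecutive integers. The number of separated subsets of $n$ consecutive sites that have at most $K$ elements is
\[
Q(n,K)=\sum_{j=0}^{\min(K,\lceil n/2\rceil)}\binom{n-j+1}{j}.
\]
For $K\ge\lceil n/2\rceil$, this is the Fibonacci number $F_{n+2}$, where $F_1=F_2=1$.

\subsection{Supporting results}
The first lemma collects standard facts \citep[see][]{Mammen1997,Debarre2022} in the form that we need.

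\begin{lemma}[Optimality conditions]\label{Lem:KKT}
All solutions of \eqref{Eq:problem} have the same fitted vector $f$. It is characterized by the existence of $u\in\R^M$ such that
\begin{equation}\label{Eq:dual}
y-f=\Delta u,\qquad u_1=u_M=0,\qquad \|u\|_\infty\le\lambda,
\end{equation}
and $u_m(\Delta f)_m=\lambda|(\Delta f)_m|$ for all $m\in[2,M-1]$. Let $A$ be the support of $s(\lambda)$.
\begin{enumerate}
\item If some solution is a linear spline with at most $K$ knots, then every separated subset of $A$ has at most $K$ elements.
\item If $A$ is separated and $|u_m|<\lambda$ for all $m\notin A$, then the solution is unique. It is a linear spline whose knots are exactly the $x_m$ with $m\in A$.
\end{enumerate}
\end{lemma}

Given a vector $s\in\{-1,0,1\}^{[2,M-1]}$ with support $A$, we set $s_1=s_M=0$ and $\bar A=A\cup\{1,M\}$. The equalities among the optimality conditions form the linear system
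\begin{equation}\label{Eq:system}
y-f=\Delta u,\qquad u_m=\lambda s_m\quad(m\in\bar A),\qquad(\Delta f)_m=0\quad(m\notin\bar A).
\end{equation}
We call $p$ a \emph{left anchor} if $p=1$ or $\{p-1,p\}\subseteq\bar A$. We call $q$ a \emph{right anchor} if $q=M$ or $\{q,q+1\}\subseteq\bar A$.

\begin{lemma}[Decoupling by adjacent knots]\label{Lem:local}
System \eqref{Eq:system} has a unique solution $(f^s,u^s)$, which is an affine function of $\lambda$. If $p$ is a left anchor and $q>p$ is a right anchor, then the restriction of $(f^s,u^s)$ to $[p,q]$ depends on $s$ only through its restriction to $[p-1,q+1]$.
\end{lemma}

The central ingredient of the upper bound concerns the signs that a fixed group of knots can take.

\begin{proposition}[Rigidity of signs]\label{Prop:signs}
Fix the data, an interval of sites $[p,q]$, and a set $B\subseteq[p,q]$ with at most $n$ elements, where $n\ge1$. Among all the patterns $s(\lambda)$ whose support meets $[p,q]$ exactly in $B$, there are at most
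\[
(2n)^{\log_2n+6}
\]
distinct restrictions to $B$.
\end{proposition}

The positions of the knots, by contrast, can be almost unconstrained.

\begin{proposition}[A path through all separated sets]\label{Prop:example}
Let $M\ge5$, $h_1=1$, and $h_m\ge20M^2h_{m-1}$ for $m\in[2,M-1]$. Let $e_1$ be the first canonical basis vector and set
\begin{equation}\label{Eq:data}
y=\Delta U+10M\,e_1,\qquad\text{where } U_1=0\ \text{ and }\ U_m=(-1)^m(M-m)\ \text{ for } m\in[2,M].
\end{equation}
For every separated set $A\subseteq[2,M-1]$ with $2\in A$, there is a nonempty open interval of values of $\lambda$ on which \eqref{Eq:problem} has a unique solution and the knots of this solution are exactly the $x_m$ with $m\in A$.
\end{proposition}

\subsection{Worst-case number of knot patterns}

\begin{theorem}[Golden-ratio law]\label{Theo:main}
For $M\ge5$ and $1\le K\le M-2$, we have that
\begin{equation}\label{Eq:main}
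\frac{Q(M-2,K)}{M}\ \le\ P(M,K)\ \le\ 6M^3(2K+2)^{\log_2(K+1)+6}\;Q(M-2,K).
\end{equation}
Moreover,
\begin{equation}\label{Eq:total}
F_{M-2}\ \le\ P(M)\ \le\ 6M^3(2M)^{\log_2M+6}\,F_M,
\end{equation}
so that $P(M)^{1/M}\to(1+\sqrt5)/2$. The bounds in \eqref{Eq:total} also hold for the worst-case number of linear segments of the path $\lambda\mapsto f(\lambda)$.
\end{theorem}

\begin{proof}
\emph{(i) Lower bounds.} The sets $A$ in Proposition \ref{Prop:example} consist of the site $2$ and of an arbitrary separated subset of $[4,M-1]$. Hence, $P(M,K)\ge Q(M-4,K-1)$ and $P(M)\ge F_{M-2}$. If we remove the smallest element of a nonempty separated subset of $[2,M-1]$, then what is left lies in $[4,M-1]$. Therefore,
\[
Q(M-2,K)\le1+(M-2)\,Q(M-4,K-1)\le M\,Q(M-4,K-1),
\]
which gives the left side of \eqref{Eq:main}.

\emph{(ii) Each pattern ends at the zero of a local function.} By Lemmas \ref{Lem:KKT} and \ref{Lem:local}, we have $s(\lambda)=s$ if and only if $\lambda>0$ and
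\begin{equation}\label{Eq:tests}
s_m(\Delta f^s)_m>0\quad(m\in A),\qquad\lambda\pm u^s_m\ge0\quad(m\notin\bar A).
\end{equation}
The left-hand sides are affine in $\lambda$. Each pattern that occurs thus occupies an interval $I_s$, and these intervals are disjoint. At most one of them is unbounded. For every other one, $\sup I_s$ is the zero of a nonconstant function in \eqref{Eq:tests}, which is attached to some site $m\in[2,M-1]$. A given number is the supremum of at most two of the intervals. It thus suffices to count the functions that can arise in this way.

Let $p$ be the largest left anchor with $p\le m-1$, and let $q$ be the smallest right anchor with $q\ge m+1$. By Lemma \ref{Lem:local}, the functions $(\Delta f^s)_m$ and $u_m^s$ are determined by $(p,m,q)$ and by the restriction of $s$ to $[p-1,q+1]$.

\emph{(iii) Count of the local functions.} By the choice of $p$ and $q$, the sets $A\cap[p,m-1]$ and $A\cap[m+1,q]$ are separated, and so is their union $A^\ast$. If $s$ is one of the patterns counted by $P(M,K)$, then $|A^\ast|\le K$ by Lemma \ref{Lem:KKT}. The function is therefore specified by the following choices:
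\begin{itemize}
\item the triple $(p,m,q)$, in at most $M^3/6$ ways;
\item the set $A^\ast$, in at most $Q(M-2,K)$ ways, and whether $m\in A$, in $2$ ways;
\item the signs on $A\cap[p,q]$, in at most $T=(2K+2)^{\log_2(K+1)+6}$ ways by Proposition \ref{Prop:signs};
\item the signs at $(p-1)$ and $(q+1)$, when these are interior sites, in at most $4$ ways;
\item the sign $\pm$ in \eqref{Eq:tests}, in at most $2$ ways.
\end{itemize}
This gives $P(M,K)\le1+\frac{16}{3}M^3\,T\,Q(M-2,K)$, which implies the right side of \eqref{Eq:main}. The right side of \eqref{Eq:total} is the case $K=M-2$.

\emph{(iv) Segments.} Since $f$ is affine on each $I_s$, there are no more segments than patterns. Conversely, each $(\Delta f)_m$ is affine on a segment, where it either vanishes identically or has at most one zero. Two patterns that have different supports and that both persist on open intervals must then lie on different segments. This applies to the $F_{M-2}$ patterns of Proposition \ref{Prop:example}.
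\end{proof}

\section{Interpretation and discussion}\label{Sec:discussion}
Theorem \ref{Theo:main} says that a representer theorem valid for all $\lambda$ must, in the worst case, list about as many configurations as there are ways of placing nonadjacent knots. It also says that the signs of the knots and the configurations with adjacent knots add nothing to this count on the exponential scale.

The bound is informative in the sparse regime as well. For $K=\lfloor\kappa M\rfloor$ with $\kappa>0$ fixed, Stirling's formula turns \eqref{Eq:main} into
\[
\lim_{M\to\infty}\frac{\ln P(M,K)}{M}=
\begin{cases}
(1-\kappa)\,H\!\left(\dfrac{\kappa}{1-\kappa}\right),&\kappa\le\dfrac{5-\sqrt5}{10}\approx0.276,\\[2ex]
\ln\varphi,&\text{otherwise,}
\end{cases}
\]
where $H(t)=-t\ln t-(1-t)\ln(1-t)$.

\subsection{Link with the control of the number of knots}
One might still hope that the configurations appear roughly in the order of their size. A small change in the spacing of the example rules this out.

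\begin{corollary}[Prescribed knot counts]\label{Cor:counts}
Let $k\ge2$, $2k\le n\le M-2$, and $J=\binom{n-k-1}{k-1}$. There is a data set of size $M$ with the following property. For every sequence of integers $K_1,\dots,K_J$ between $k$ and $k+\lfloor(M-n-1)/2\rfloor$, there are $\lambda_1>\dots>\lambda_J>0$ such that the solution of \eqref{Eq:problem} at $\lambda_i$ is unique and has exactly $K_i$ knots.
\end{corollary}

For instance, take $M=101$, $n=50$, and $k=5$. A single data set then reproduces every sequence of $135\,751$ knot counts between $5$ and $30$, in the order of decreasing $\lambda$. Since the solutions are unique, no subsequent sparsification can remove these oscillations.

\subsection{Generalizations}
The upper bounds remain valid if the $m$th term of the loss has a weight $\omega_m>0$. The relation $y-f=\Delta u$ becomes $\omega_m(y_m-f_m)=(\Delta u)_m$, the sums of squares and the Gram matrix in Appendices \ref{App:KKT} and \ref{App:signs} acquire the weights $\omega_m$, and all sign arguments are unchanged. This covers repeated inputs. It therefore covers the output activation of a deep network that is trained by least squares while the other components are kept fixed.

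\subsection{Comparison with the lasso}
The example of \citet{Mairal2012} uses the three states of every variable, and each new variable essentially triples the length of the path. Proposition \ref{Prop:signs} explains why a spline cannot do the same: the two signs of a knot are available, but they cannot be combined freely.

The closest precedent for our approach is the analysis of the weighted first-order problem by \citet{Bento2018}. There, a single knot decouples the problem, and one counts the critical values that belong to each pair of consecutive knots. Step (ii) of our proof follows this idea, and their lower bound also uses alternating data. The difference is that, at second order, an isolated knot does not decouple the problem. A local function can then depend on a long chain of knots, which is why the signs have to be controlled.

\subsection{Consequences for implementation}
For $h_m=(20M^2)^{m-1}$, the data in \eqref{Eq:data} are rational numbers of $O(M\log M)$ bits each. Any method that traverses all the segments of the path needs $\Omega(\varphi^M)$ steps on this input, while no input produces more than $\varphi^{M+o(M)}$ segments. This concerns exact path following only. For a given $\lambda$, the problem is still a convex quadratic program.

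\section{Conclusion}
We have identified the exponential growth rate of the number of knot configurations of a $\TV$-optimal activation, at every level of sparsity. We have also shown that the regularization parameter need not order these configurations by size.

Three questions remain open. Our bounds differ by a factor $M^{O(\log M)}$, and we do not know whether it can be made polynomial. The matching example has geometrically spaced inputs; for equally spaced inputs, our upper bound applies but we do not claim that it is attained. Finally, the rigidity argument is specific to the second order, and we have not determined the growth rates for trend filtering of higher order.

\appendix
\section*{Appendices}
Appendix \ref{App:KKT} proves the two lemmas. Appendix \ref{App:signs} establishes the rigidity of signs, first for a fixed $\lambda$ and then along the whole path. Appendix \ref{App:example} analyzes the example.

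\section{Optimality conditions and decoupling}\label{App:KKT}

\begin{proof}[Proof of Lemma \ref{Lem:KKT}]
For $m\in[2,M-1]$, let $b_m$ be the hat function that is supported in $[x_{m-1},x_{m+1}]$ and equals $1$ at $x_m$. If $\sigma\in\BV$ has the samples $f$, then two integrations by parts give
\begin{equation}\label{Eq:hat}
(\Delta f)_m=\int_\R b_m\,\mathrm d(\Dop^2\sigma).
\end{equation}
Since $b_m\ge0$ and $\sum_mb_m\le1$, we get $\sum_{m=2}^{M-1}|(\Delta f)_m|\le\TV(\sigma)$. Equality holds for the spline that connects the points. The fitted vector is thus the unique minimizer of the strictly convex function
\[
f\mapsto\tfrac12\|y-f\|_2^2+\lambda\sum_{m=2}^{M-1}|(\Delta f)_m|,
\]
and every solution achieves the equality. As $\Delta$ is symmetric, the subgradient condition for this function is the announced characterization.

By \eqref{Eq:hat}, a spline solution has a knot in $(x_{m-1},x_{m+1})$ for every $m\in A$. These intervals are disjoint when $m$ runs through a separated set, which proves Item 1.

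For Item 2, let $\psi=\sum_mu_mb_m$. Every solution $\sigma$ satisfies
\[
\lambda\,\TV(\sigma)=\sum_{m=2}^{M-1}u_m(\Delta f)_m=\int_\R\psi\,\mathrm d(\Dop^2\sigma).
\]
Under the hypotheses, $|\psi|<\lambda$ everywhere except at the points $x_m$ with $m\in A$, where $|\psi|=\lambda$. The measure $\Dop^2\sigma$ is therefore concentrated on these points, so that $\sigma$ is the spline that connects the fitted values.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Lem:local}]
Let $(g,w)$ be the difference between two solutions of \eqref{Eq:system}, for the same $\lambda$ and for two vectors $s$ that agree on $[p-1,q+1]$. Then, $g=-\Delta w$. Moreover, $w$ vanishes on $\bar A\cap[p-1,q+1]$ and $\Delta g$ vanishes on $[p,q]\setminus\bar A$.

Let $\bar w$ be equal to $w$ on $[p,q]$ and to zero elsewhere. By the definition of the anchors, $w$ vanishes at $p$ and $q$, and also at $(p-1)$ and $(q+1)$ if these sites exist. Hence, $\Delta\bar w=-g$ on $[p,q]$ and $\Delta\bar w=0$ elsewhere. It follows that
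\[
\sum_{m=p}^qg_m^2=-\langle g,\Delta\bar w\rangle=-\langle\Delta g,\bar w\rangle=0.
\]
Thus, $g=0$ on $[p,q]$ and $\bar w$ is constant, which means that it is zero. This proves the second claim. The case $(p,q)=(1,M)$ shows that the square system \eqref{Eq:system} is nonsingular. Its right-hand side is affine in $\lambda$, and so is its solution.
\end{proof}

\section{Proof of Proposition \ref{Prop:signs}}\label{App:signs}
We relax the optimality conditions so that they only involve a given group of knots.

\begin{definition}\label{Def:feasible}
Let $B=\{k_1<\dots<k_n\}\subseteq[2,M-1]$ and $z\in\{-1,1\}^n$. We say that $z$ is feasible on $B$ at $\lambda>0$ if there is a pair $(f,u)$ that satisfies \eqref{Eq:dual} together with
\[
u_{k_i}=\lambda z_i\ \text{ and }\ z_i(\Delta f)_{k_i}>0\quad(1\le i\le n),\qquad(\Delta f)_m=0\quad(m\in[k_1,k_n]\setminus B).
\]
\end{definition}

Three properties follow at once. First, each restriction counted in Proposition \ref{Prop:signs} is feasible at some $\lambda$. Second, the conditions are jointly convex in $(f,u,\lambda)$, so that the values of $\lambda$ at which $z$ is feasible form an interval. Third, feasibility is inherited by the restriction of $z$ to any group of consecutive elements of $B$.

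\begin{lemma}[Alternation]\label{Lem:alternation}
Let $z$ and $\tilde z$ be feasible on $B$ at the same $\lambda$. Delete the zeros from the sequence $\big((-1)^i(z_i-\tilde z_i)\big)_{i=1}^n$. In the remaining sequence, at most one pair of consecutive terms has equal signs.
\end{lemma}

\begin{proof}
Let $g=f-\tilde f$ and $w=u-\tilde u$ be the differences of the two pairs from Definition \ref{Def:feasible}. We have that
\[
g=-\Delta w,\qquad\|w\|_\infty\le2\lambda,\qquad w_{k_i}=\lambda(z_i-\tilde z_i),\qquad(\Delta g)_m=0\quad(m\in[k_1,k_n]\setminus B).
\]
We call a site $p\in B$ \emph{flipped} if $w_p\ne0$. For such a site, we define
\[
L_p=w_p(\nabla g)_{p-1},\qquad R_p=w_p(\nabla g)_p.
\]

\emph{(i) Inequalities at a flipped site.} Since $|w_p|=2\lambda$ is maximal, we have that
\begin{equation}\label{Eq:extremum}
w_p(\nabla w)_{p-1}\ge0\ge w_p(\nabla w)_p,\qquad\text{and therefore}\qquad w_pg_p\ge0.
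\end{equation}
Moreover, $(\Delta f)_p$ has the sign of $w_p$ and $(\Delta\tilde f)_p$ has the opposite sign. Thus, $w_p(\Delta g)_p>0$, which is the inequality $L_p<R_p$.

\emph{(ii) A monotone quantity.} Let $p<q$ be flipped sites with no flipped site between them. We consider the discrete Wronskian
\[
\Phi_m=w_m(\nabla g)_m-g_m(\nabla w)_m=w_{m+1}(\nabla g)_m-g_{m+1}(\nabla w)_m.
\]
For $p<m<q$, either $w_m=0$ or $(\Delta g)_m=0$. Hence,
\[
\Phi_m-\Phi_{m-1}=w_m(\Delta g)_m-g_m(\Delta w)_m=g_m^2\ge0.
\]
By \eqref{Eq:extremum}, we also have $g_p(\nabla w)_p\le0\le g_q(\nabla w)_{q-1}$. Consequently, $R_p\le\Phi_p\le\Phi_{q-1}\le L_q$. If $p_1<p_2<\cdots$ are all the flipped sites, we obtain the chain
\begin{equation}\label{Eq:chain}
L_{p_1}<R_{p_1}\le L_{p_2}<R_{p_2}\le\cdots.
\end{equation}

\emph{(iii) Equal signs force the chain to cross zero.} Let $p=k_i$ and $q=k_j$ be as in Step (ii), and suppose that $(-1)^iw_p$ and $(-1)^jw_q$ have the same sign. We claim that
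\begin{equation}\label{Eq:crossing}
R_p\le0\le L_q.
\end{equation}
Exchanging $z$ and $\tilde z$ leaves $R_p$ and $L_q$ unchanged, so we may take the common sign to be positive. Then, $(-1)^lw_{k_l}\ge0$ for $i\le l\le j$. Set $\gamma_l=(-1)^lg_{k_l}$. By \eqref{Eq:extremum}, $\gamma_i\ge0$ and $\gamma_j\ge0$.

Let $\beta_i,\dots,\beta_j\in\R^M$ be the samples of the nodal basis of the linear splines on $[x_p,x_q]$ with nodes $x_{k_i},\dots,x_{k_j}$, extended by zero outside $[p,q]$. On $[p,q]$, we have $g=\sum_lg_{k_l}\beta_l$. The Gram matrix
\[
G=\big((-1)^{l+l'}\langle\beta_l,\beta_{l'}\rangle\big)_{i\le l,l'\le j}
\]
is positive-definite and tridiagonal, with nonpositive off-diagonal entries. For $i<l<j$, the vector $\Delta\beta_l$ is supported on $\{k_{l-1},k_l,k_{l+1}\}$ and $w_{k_l}=0$. This gives
\[
(G\gamma)_l=(-1)^l\langle\beta_l,g\rangle=-(-1)^l\langle\Delta\beta_l,w\rangle
=\frac{(-1)^{l-1}w_{k_{l-1}}}{x_{k_l}-x_{k_{l-1}}}+\frac{(-1)^{l+1}w_{k_{l+1}}}{x_{k_{l+1}}-x_{k_l}}\ge0.
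\]
We split $\gamma=\gamma^+-\gamma^-$ into its positive and negative parts. Since $\gamma^-$ vanishes at $i$ and $j$,
\[
0\le\langle\gamma^-,G\gamma\rangle=\langle\gamma^-,G\gamma^+\rangle-\langle\gamma^-,G\gamma^-\rangle\le-\langle\gamma^-,G\gamma^-\rangle.
\]
Therefore, $\gamma^-=0$. In particular, $w_pg_{k_{i+1}}\le0\le w_pg_p$. As $g$ is affine in $x$ between the sites $p$ and $k_{i+1}$, this yields $R_p\le0$. In the same way, $w_qg_{k_{j-1}}\le0\le w_qg_q$ yields $L_q\ge0$.

Finally, suppose that two pairs $(p,q)$ and $(p',q')$ with $q\le p'$ both have equal signs. Then, \eqref{Eq:chain} and \eqref{Eq:crossing} give $0\le L_q<R_q\le R_{p'}\le0$, which is impossible.
\end{proof}

We convert this pairwise constraint into a count by means of the lemma of \citet{Sauer1972} and \citet{Shelah1972}: a family of subsets of an $N$-element set that shatters no triple has at most $1+N+\binom N2$ members. The forbidden configuration that we use is the one that defines the ABA-free families of \citet{Keszegh2019}.

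\begin{lemma}[Count at a fixed $\lambda$]\label{Lem:fixed}
If $|B|=n\ge1$, then at most $11n^2$ sign vectors are feasible on $B$ at any given $\lambda$.
\end{lemma}

\begin{proof}
Let $S_l(z)=\frac12\sum_{i\le l}(-1)^iz_i$. For two feasible vectors, $W_l=S_l(z)-S_l(\tilde z)$ is a walk that starts at $W_0=0$ and has steps in $\{-1,0,1\}$. By Lemma \ref{Lem:alternation}, its nonzero steps alternate with at most one exception. On any stretch, the displacement of the walk is at most one plus the number of exceptions in that stretch. It follows that $|W_l|\le2$ for all $l$. It also follows that there are no $l_1<l_2<l_3$ with $W_{l_1}\ge1$, $W_{l_2}\le-1$, and $W_{l_3}\ge1$, since this would require two exceptions.

We fix a feasible vector $z^0$ and encode each feasible $z$ by the set
\[
X(z)=\big\{(l,c)\in\{1,\dots,n\}\times\{-1,0,1,2\}:\ S_l(z)-S_l(z^0)\ge c\big\}.
\]
The bound $|W_l|\le2$ makes this encoding injective. Two points with the same $l$ cannot be shattered because the corresponding conditions are nested. Suppose that three points with $l_1<l_2<l_3$ are shattered. Then, some $X(z)$ contains only the first and the third of them, while some $X(\tilde z)$ contains only the second. This produces the excluded configuration. The Sauer--Shelah lemma with $N=4n$ now gives the bound $8n^2+2n+1\le11n^2$.
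\end{proof}

It remains to let $\lambda$ vary. We use a bisection argument in the spirit of the bound of \citet{Gusfield1980} for parametric shortest paths.

\begin{proof}[Proof of Proposition \ref{Prop:signs}]
Let $T(n)$ be the maximum, over all data and all $B$ with $|B|\le n$, of the number of sign vectors that are feasible on $B$ at some $\lambda$. Clearly, $T(1)\le2$. We show that
\begin{equation}\label{Eq:recursion}
T(2n)\le22\,n^2\,T(n).
\end{equation}
Let $2\le|B|\le2n$. We split $B$ into a left and a right part, each with between $1$ and $n$ elements, and write $z=(z^{\rm L},z^{\rm R})$ accordingly. For each feasible $z$, we select one value $\lambda_z$ at which it is feasible. We let $\mu(z^{\rm L})$ be the smallest selected value among the vectors whose left part is $z^{\rm L}$, and we define $\nu(z^{\rm R})$ likewise for the right part.

Suppose that $\nu(z^{\rm R})\le\mu(z^{\rm L})$. The vector $z^{\rm R}$ is feasible at $\nu(z^{\rm R})$ and at $\lambda_z\ge\mu(z^{\rm L})$. By the interval property, it is feasible at $\mu(z^{\rm L})$. There are at most $T(n)$ choices for $z^{\rm L}$ and, by Lemma \ref{Lem:fixed}, at most $11n^2$ choices for $z^{\rm R}$ once $z^{\rm L}$ is given. The case $\nu(z^{\rm R})>\mu(z^{\rm L})$ is symmetric, which proves \eqref{Eq:recursion}.

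By induction, $T(2^j)\le2\cdot11^j\,2^{j^2}$. With $j=\lceil\log_2n\rceil\le\log_2(2n)$, we conclude that
\[
T(n)\le2\,(2n)^{\log_2(2n)+\log_211}\le(2n)^{\log_2n+6}.\qedhere
\]
\end{proof}

\section{Proofs of Proposition \ref{Prop:example} and Corollary \ref{Cor:counts}}\label{App:example}

\begin{proof}[Proof of Proposition \ref{Prop:example}]
The idea is to treat $\lambda$ as an unknown. When the spacings grow quickly, the optimality conditions are then a small perturbation of a system that can be solved by hand.

\emph{(i) Change of variables.} For $d\in\R^M$ with $d_1=d_M=0$, we set
\[
u=U+d,\qquad f=y-\Delta u=10M\,e_1-\Delta d,\qquad\lambda=u_2=M-2+d_2.
\]
Let $t_m=d_{m+1}-d_m$ for $m\in[1,M-1]$ and $\varepsilon_m=h_{m-1}/h_m\le1/(20M^2)$ for $m\in[2,M-1]$, with $t_M=\varepsilon_M=0$. For $m\ge2$, we have $f_m=(\nabla d)_{m-1}-(\nabla d)_m$. A direct expansion then gives, for $m\in[3,M-1]$,
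\begin{gather}
h_{m-2}h_{m-1}(\Delta f)_m=t_{m-2}+\rho_m(d),\label{Eq:expansion}\\
\rho_m(d)=-\varepsilon_{m-1}\Big((2+\varepsilon_m)t_{m-1}-\varepsilon_m(1+2\varepsilon_m)t_m+\varepsilon_m^2\varepsilon_{m+1}t_{m+1}\Big).\label{Eq:rho}
\end{gather}
We also set $\rho_M=0$. The map $\rho$ is linear, with $\|\rho(d)\|_\infty\le0.3\,M^{-2}\|d\|_\infty$. We impose the equations
\begin{align}
d_m&=(-1)^m(m-2+d_2)&&\text{for } m\in A\setminus\{2\},\label{Eq:contact}\\
t_{m-2}&=-\rho_m(d)&&\text{for } m\in[3,M]\setminus A.\label{Eq:free}
\end{align}
They ensure that $u_m=(-1)^m\lambda$ on $A$ and that $(\Delta f)_m=0$ at the other interior sites. The equation with $m=M$ is a normalization that selects one value of $\lambda$.

\emph{(ii) Solution of the equations.} For $m\in[1,M-1]$, let $j(m)$ be the largest element of $A$ that does not exceed $(m+1)$. The level sets of $j(\cdot)$ are intervals. Because $A$ is separated, $j(m)=m$ for $m\in A$. Two sites $m$ and $(m+1)$ of $[1,M-1]$ lie in the same level set exactly when $m+2\notin A$.

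We first replace $\rho(d)$ in \eqref{Eq:free} by a given vector $r$. Since $3\notin A$, we get $d_2=t_1=-r_3$. Then, \eqref{Eq:contact} fixes one entry of $d$ in each of the other level sets, and \eqref{Eq:free} fixes the increments within each level set. The unique solution is $d^0+Zr$, where
\[
d^0_m=(-1)^{j(m)}\big(j(m)-2\big)\quad(m\in[1,M-1]),\qquad d^0_M=0,
\]
and where each entry of $Zr$ is a signed sum of at most $M$ entries of $r$.

The map $d\mapsto d^0+Z\rho(d)$ is thus a contraction for $\|\cdot\|_\infty$, with a constant of at most $0.3/M$. Its fixed point solves \eqref{Eq:contact} and \eqref{Eq:free}. Since $\|d^0\|_\infty\le M-3$ and $M\ge5$, it satisfies
\begin{equation}\label{Eq:errors}
\|d-d^0\|_\infty\le0.3,\qquad\|d\|_\infty\le M,\qquad|d_2|\le\|\rho(d)\|_\infty\le0.06.
\end{equation}
We denote the corresponding value of $\lambda$ by $\lambda_A$. Note that $\lambda_A\ge M-2.06$.

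\emph{(iii) Signs at the knots.} Let $m\in A\setminus\{2\}$, and let $j\le m-2$ be the preceding element of $A$. Then,
\[
(-1)^m\big(d^0_{m-1}-d^0_{m-2}\big)=(m-2)-(-1)^{m+j}(j-2)\ge m-j\ge2.
\]
By \eqref{Eq:expansion} and \eqref{Eq:errors},
\begin{equation}\label{Eq:margin}
(-1)^mh_{m-2}h_{m-1}(\Delta f)_m\ge2-0.6-0.06>1.
\end{equation}
At the site $2$, we use $h_m\ge h_1=1$ to get $f_1\ge8M$ and $|f_2|,|f_3|\le4M$. Hence, $(\Delta f)_2=f_1-(1+\varepsilon_2)f_2+\varepsilon_2f_3>0$.

\emph{(iv) Strict inequalities away from the knots.} Let $m\in[3,M-1]\setminus A$ and $j=j(m)$, so that
\[
U_m+d^0_m=(-1)^m(M-m)+(-1)^j(j-2).
\]
If $j\le m-1$, then this has modulus at most $M-3$. Otherwise, $j=m+1$. The two terms then have opposite signs and moduli between $1$ and $M-2$, which gives the same bound. Therefore, $|u_m|\le M-2.7<\lambda_A$.

The pair $(f,u)$ thus solves \eqref{Eq:system} at $\lambda_A$ for the pattern $s_m=(-1)^m$ on $A$, and all the inequalities in \eqref{Eq:tests} are strict. By Lemma \ref{Lem:local}, they remain strict in a neighborhood of $\lambda_A$. Item 2 of Lemma \ref{Lem:KKT} completes the proof.
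\end{proof}

\begin{proof}[Proof of Corollary \ref{Cor:counts}]
We use the data of Proposition \ref{Prop:example} with $\varepsilon_m=1/(20M^2)$ for $m\in[2,M-1]\setminus\{n\}$ and with $\varepsilon_n=\eta\le1/(20M^2)$. We only consider sets $A$ that omit the site $(n+1)$, and we call $A\cap[2,n]$ the \emph{prefix} of $A$. The contraction in Step (ii) above is also defined for $\eta=0$, and its fixed point depends continuously on $\eta$. Hence, $\lambda_A(\eta)$ has a limit $\lambda_A(0)$ as $\eta\to0$.

\emph{(i) Equal prefixes give equal limits.} For $\eta=0$, Equation \eqref{Eq:rho} shows that $\rho_3(d),\dots,\rho_{n+1}(d)$ involve only $d_1,\dots,d_n$. Since $n+1\notin A$, the first $n$ entries of $d^0+Z\rho(d)$ then depend only on the prefix and on the first $n$ entries of $d$. By iterating the contraction from $d=0$, we see that $d_2$, and hence $\lambda_A(0)$, depends only on the prefix.

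\emph{(ii) Different prefixes give different limits.} Let $A$ and $\tilde A$ differ at a site $m\le n$. For $\eta>0$, let $(f,u)$ and $(\tilde f,\tilde u)$ be the corresponding solutions, and write $a=\Delta f$ and $\tilde a=\Delta\tilde f$. The optimality conditions give $(u_l-\tilde u_l)a_l\ge(\lambda_A-\lambda_{\tilde A})|a_l|$ at every interior site $l$, together with the symmetric inequality. Therefore,
\[
\|f-\tilde f\|_2^2=-\langle a-\tilde a,u-\tilde u\rangle\le|\lambda_A-\lambda_{\tilde A}|\sum_{l=2}^{M-1}\big(|a_l|+|\tilde a_l|\big).
\]
By \eqref{Eq:errors} and $h_l\ge1$, the last sum is bounded independently of $\eta$. On the other hand, \eqref{Eq:margin} gives
\[
4\|f-\tilde f\|_2\ge|a_m-\tilde a_m|\ge\frac{1}{h_{m-2}h_{m-1}},
\]
where the right-hand side does not depend on $\eta$. Thus, $|\lambda_A-\lambda_{\tilde A}|$ stays bounded away from zero as $\eta\to0$.

\emph{(iii) Selection of the parameters.} For a sufficiently small $\eta>0$, the values $\lambda_A$ consequently lie in pairwise disjoint intervals, one for each prefix. There are $J=\binom{n-k-1}{k-1}$ prefixes with exactly $k$ elements. Each can be completed by any separated subset of $[n+2,M-1]$, and these subsets have all the sizes from $0$ to $\lfloor(M-n-1)/2\rfloor$. We order the $J$ intervals decreasingly. In the $i$th one, we take $\lambda_i=\lambda_A$ for a completion $A$ with $|A|=K_i$.
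\end{proof}

\end{document}
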